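\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Link Scores in Graphical Models of Finite Order:\\ A Sharp Root-Exponential Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data-driven link prediction, the inverse of a prior spectrum is corrected by a pseudo-polynomial of order $n$, and a link is reported when its mean squared partial coherence exceeds a threshold. We ask how high the threshold can be if all the links of a given network are to pass it. On a $d$-regular network without cycles of length three or four it cannot exceed $1/d$. We prove that, if the network is $d$-edge-colorable, the gap to $1/d$ has exact order $\sqrt n\exp(-\pi\sqrt{n/(d-1)})$, for every rational prior and uniformly in the number of nodes. This rate characterizes edge-colorability. More generally, for every score profile that saturates all the nodes, we express the number of delays needed to approach it through the least number of switches in a schedule of perfect matchings. For bipartite networks without four-cycles we classify the growth of the required order for all positive profiles.
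\end{abstract}

\section{Introduction}\label{sec:intro}
A stationary Gaussian vector process defines a network whose links are the nonzero off-diagonal entries of its inverse spectrum \cite{dahlhaus}. Convex methods for identifying such networks are available for autoregressive (AR) and ARMA models \cite{songsiri,avventi}. Alpago, Zorzi and Ferrante \cite{AZF} used this framework to predict links. They update a known spectrum $\Psi$ to $(\Psi^{-1}+Q)^{-1}$, where $Q$ is a pseudo-polynomial of order $n$ fitted to new data. A candidate link is then scored by the $L^2$ norm of its partial coherence, and it is kept if the score exceeds a threshold.

In \cite{AZF} the order and the threshold are chosen separately. They are however coupled, because links that share a node compete for score. If the threshold is too high for the chosen order, no model with a given graph has all its links above the threshold, whatever the data. The aim of this paper is to find the exact trade-off. We consider networks of girth at least five, that is, without cycles of length three or four. No link of such a network has a common neighbor, which is the unfriendly situation that motivates the score of \cite{AZF}.

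We show that near the largest possible scores the links are forced to take turns in frequency, and that each change of turn has a precise cost. For a profile of scores that saturates every node, the number of delays needed to reach it within relative error $\eps$ is
\begin{equation}\label{eq:intro}
\frac{\ell}{\pi^2}\Big(\log\frac1\eps+\log\log\frac1\eps+O(1)\Big)^2 .
\end{equation}
Here $\ell$ is the least number of switches in a sequence of perfect matchings that averages to the profile (Theorem~\ref{thm:main}). On $d$-regular, $d$-edge-colorable networks this determines, up to a constant factor, how far the best threshold of order $n$ is from its limit. On the other regular networks the same rate is impossible (Theorem~\ref{thm:regular}). On bipartite networks, the order needed for an arbitrary positive profile is bounded, logarithmic or squared-logarithmic in $1/\eps$, according to a simple criterion (Theorem~\ref{thm:tri}).

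We know of no earlier result on this trade-off. A lower bound on a closely related link strength enters the sample complexity of graph selection \cite{hannak}, where it is a hypothesis. The budget at a single node is Bessel's inequality, which is used in the same way for orthonormal representations of graphs \cite{balla}. The closest analytic results come from the theory of rational approximation started by Newman \cite{newman}. In particular, Vyacheslavov \cite{vyach} proved that the best $L^1$ error for the sign function has order $\sqrt n\,\ee^{-\pi\sqrt n}$. This is the scalar prototype of \eqref{eq:intro}, and our upper bound uses a scalar estimate of Ganelius \cite{ganelius}.

Those results do not give our lower bound. Here only the \emph{averages} of the squared coherences are prescribed, so there is no target function and no known jump. Moreover, the poles are shared among the links of a node. The idea that the degree of a rational function limits how well it separates two sets is classical, see Gonchar \cite{gonchar}. So is the use of the kernel $(\theta-\phi)^{-2}$ to count jumps \cite{ABS}. We combine a localized form of the first idea with a quantitative, many-valued form of the second.

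Section~\ref{sec:notation} collects notation and background, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives matching constructions and derives the three theorems. Section~\ref{sec:examples} works out some networks, and Section~\ref{sec:conc} lists what remains open.

\section{Notation and Background}\label{sec:notation}
\subsection{Notation}
Functions on the unit circle $\TT$ are regarded as functions of $\theta\in[-\pi,\pi]$. An integral without limits, $\int f$, is the mean of $f$ over $\TT$. We write $|A|$ for the cardinality of a finite set and for the Lebesgue measure of a set of frequencies, $\one_A$ for an indicator, and $\triangle$ for the symmetric difference. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The constants $c,C>0$ may change from line to line. As in \cite{AZF},
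\[
\PP_{m,n}:=\Big\{\sum_{k=-n}^nQ_k\ee^{\ii k\theta}:\ Q_{-k}=Q_k^\top\in\RR^{m\times m}\Big\}.
\]
For $0<\eps\le1/\ee$ we put
\[
T=T(\eps):=\log\frac1\eps+\log\log\frac1\eps .
\]

Unless stated otherwise, $\G=(V,E)$ is a connected graph on $m$ nodes, has \emph{girth at least five}, and is not a star $K_{1,r}$, $r\ge0$. The set of neighbors of a node $i$ is $\N(i)$. A matrix is \emph{supported on $\G$} if its off-diagonal entries vanish outside $E$.

\subsection{Preliminaries on link scores}
The prior $\Psi$ is a real rational spectral density, bounded and positive definite on $\TT$, whose inverse is supported on $\G$. We fix $n_0$ such that $\Psi^{-1}=W/\psi$ with $W\in\PP_{m,n_0}$ and $0<\psi\in\PP_{1,n_0}$.

An \emph{update} is a pseudo-polynomial $Q\in\bigcup_n\PP_{m,n}$, supported on $\G$, such that $\Phi^{-1}:=\Psi^{-1}+Q>0$ on $\TT$. Its partial coherence and its scores are
\begin{equation}\label{eq:score}
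\Gamma_{ij}:=\frac{[\Phi^{-1}]_{ij}}{\sqrt{[\Phi^{-1}]_{ii}[\Phi^{-1}]_{jj}}},\qquad
\gamma_e:=|\Gamma_{ij}|,\qquad s_e:=\int\gamma_e^2,\qquad e=ij\in E .
\end{equation}
All coefficients are real, so $\gamma_e$ is an even function of $\theta$.

\begin{remark}
The score of \cite{AZF} is described there as the $L^2$ norm of the coherence between two residuals. This is $\sqrt{2\pi s_e}$. The displayed definition in \cite{AZF} normalizes $\Phi^{-1}$ with the diagonal of $\Phi$, which in general gives a different quantity. Our results concern the residual coherence \eqref{eq:score}, which is the standard one \cite{dahlhaus}.
\end{remark}

\subsection{Classical results}
We use three known facts.

\emph{Fej\'er--Riesz theorem.} If $0\le b\in\PP_{1,N}$, then $b=|\varphi(\ee^{\ii\theta})|^2$ for a real polynomial $\varphi$ of degree at most $N$. If $b>0$, then $b=c\prod_{l=1}^N|1-\bar z_l\ee^{\ii\theta}|^2$ with $|z_l|<1$, where $z_l=0$ is allowed.

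\emph{Birkhoff's theorem} \cite[Ch.~18]{schrijver}. In a bipartite graph, every nonnegative $x\in\RR^E$ with $\sum_{e\ni i}x_e\le1$ for all $i$ is a convex combination of indicators of matchings.

\emph{Ganelius' estimate} (\cite{ganelius}, \cite[Lemma 1]{jang}; see \cite[Theorem 2.6]{tanaka} with $r=1/2$). There is an absolute constant $C_0$ such that, for every $k\ge1$, some $a_1,\dots,a_k>0$ satisfy
\begin{equation}\label{eq:ganelius}
u\prod_{j=1}^k\Big(\frac{u-a_j}{u+a_j}\Big)^2\le C_0\,\ee^{-\pi\sqrt{2k}},\qquad 0\le u\le1 .
\end{equation}

\section{The Threshold Problem}\label{sec:problem}
The best threshold of order $n$, in the units of \eqref{eq:score}, is
\[
t_n:=\sup\Big\{\min_{e\in E}s_e:\ Q\in\PP_{m,n}\text{ is an update}\Big\}.
\]
The following example shows why the order matters, and why short cycles are excluded.

\begin{example}\label{ex:cycles}
Let $J$ be the adjacency matrix of the four-cycle with the sign of one link reversed. Then $J^2=2I$, so $I+aJ>0$ for $a^2<1/2$. Static models thus bring all four scores arbitrarily close to $1/2$.

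On the six-cycle one can instead give coherence one to a perfect matching for $|\theta|<\pi/2$, and to the complementary matching for $|\theta|>\pi/2$. All scores are again $1/2$, but a model of finite order can only approximate this jump. We shall see that the jump cannot be avoided.
\end{example}

It is useful to allow unequal scores and unequal orders. A \emph{profile} is a vector $x\in\RR^E$ such that
\[
x_e>0\quad(e\in E),\qquad x(i):=\sum_{e\ni i}x_e\le1\quad(i\in V).
\]
Node $i$ is \emph{saturated} if $x(i)=1$. Since every link of $\G$ meets another link, $x_e<1$ for all $e$. An update is \emph{$\eps$-accurate} if $s_e\ge(1-\eps)x_e$ for all $e$.

We say that $Q$ has \emph{lags} $(n_1,\dots,n_m)$ if $Q_{ij}$ contains only the powers $\ee^{\ii k\theta}$ with $-n_i\le k\le n_j$. This is the form of the inverse spectrum of an AR model in which series $i$ enters with $n_i$ delays. Equal lags give $\PP_{m,n}$.

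\begin{problem}\label{pb:main}
Given a profile $x$, determine as $\eps\to0$ the least order $n(x,\eps):=\min\max_in_i$ and the least number of delays $\nu(x,\eps):=\min\sum_in_i$ of an $\eps$-accurate update.
\end{problem}

Both minima are $+\infty$ if there is no such update, and $n(x,\eps)\le\nu(x,\eps)\le m\,n(x,\eps)$.

\begin{remark}
The recursive scheme of \cite{AZF} stays in $\Psi^{-1}+\PP_{m,n}$. Our lower bounds therefore apply, after any number of steps, to every iterate supported on $\G$. Conversely, every update in $\PP_{m,n}$ solves the dual link selection problem of \cite{AZF} when the covariance lags are those of its own spectrum, because the gradient of the concave dual function then vanishes.
\end{remark}

\subsection{Local Inequalities}
The \emph{slack} of node $i$ at frequency $\theta$ is $\delta_i:=1-\sum_{e\ni i}\gamma_e^2$. The girth is used only in the next lemma.

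\begin{lemma}\label{lem:local}
At every frequency, $\delta_i>0$ for all $i$. Moreover, for every link $ij$ and every other link $jk$,
\begin{align}
\gamma_{ij}(1-\gamma_{ij})&\le(\delta_i+\delta_j)/2,\label{eq:binary}\\
\gamma_{ij}^2\gamma_{jk}^2&\le\delta_i.\label{eq:exclusive}
\end{align}
\end{lemma}
\begin{IEEEproof}
The block of $\Gamma$ indexed by $\N(i)$ is the identity. Its Schur complement in the block $\N(i)\cup\{i\}$ is $\delta_i$, which is therefore positive.

The nodes of $(\N(i)\cup\N(j))\setminus\{i,j\}$ are pairwise nonadjacent, and none is adjacent to both $i$ and $j$. Eliminating them from the block $\N(i)\cup\N(j)$ leaves a positive definite $2\times2$ matrix, with off-diagonal entry $\Gamma_{ij}$ and diagonal entries $\delta_i+\gamma_{ij}^2$ and $\delta_j+\gamma_{ij}^2$. Hence
\[
\gamma_{ij}^2\le(\delta_i+\gamma_{ij}^2)(\delta_j+\gamma_{ij}^2).
\]
The arithmetic-geometric mean inequality gives \eqref{eq:binary}. The bound $\delta_j+\gamma_{ij}^2\le1-\gamma_{jk}^2$ gives \eqref{eq:exclusive}.
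\end{IEEEproof}

Thus the scores at a node sum to less than one, which explains the definition of a profile. For an $\eps$-accurate update and a saturated node $i$ we have
\begin{equation}\label{eq:slack}
\int\delta_i\le\eps,\qquad |s_e-x_e|\le\eps\quad(e\ni i).
\end{equation}
The upper bound on $s_e$ follows from $s_e\le1-(1-\eps)(1-x_e)$.

\subsection{Schedules}
Let $F\subseteq E$. A \emph{schedule} for $x|_F$ is a sequence of matchings $M_0,\dots,M_q\subseteq F$ such that $x|_F=\sum_lw_l\one_{M_l}$ for some weights $w_l\ge0$ of sum one. The \emph{switching number} is
\[
\ell_F(x):=\min\sum_{l=1}^q|M_{l-1}\triangle M_l|,\qquad \ell(x):=\ell_E(x).
\]
The minimum is over all schedules, and is $+\infty$ if there is none. By the triangle inequality, matchings of weight zero may be removed.

Suppose that all nodes are saturated, $F=E$ and all weights are positive. Then every $M_l$ is perfect, and $M_{l-1}\triangle M_l$ is a union of disjoint cycles. So $|M_{l-1}\triangle M_l|$ is also the number of nodes that change partner at step $l$.

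\section{Lower Bounds on the Order}\label{sec:lower}
The argument has three steps. We first attach to each node a measure whose mass is essentially its order, and show that a link can switch off only by using part of the measures of its two ends. We then count switches on arithmetic grids of frequencies. Finally, we extract a schedule from any accurate update.

For measurable $A,B\subseteq[0,\pi]$ let
\[
\I(A,B):=\int_A\int_B\frac{d\phi\,d\theta}{(\theta-\phi)^2}.
\]
Given an update and a level $\alpha\in(0,1)$, define for $e\in E$ and $t\ge0$
\begin{gather*}
A_e:=\{\theta\in[0,\pi]:\gamma_e>\alpha\},\qquad
B_e(t):=\{\theta\in[0,\pi]:\gamma_e\le\alpha\ee^{-t}\},\\
\E_e:=\frac2{\pi^2}\int_0^\infty\I(A_e,B_e(t))\,dt .
\end{gather*}

\begin{lemma}\label{lem:poles}
For every update with lags $(n_i)$ there are positive measures $\mu_i$ on $[0,\pi]$, of mass $n_i+n_0$, such that
\[
\E_e\le\mu_i(A_e)+\mu_j(A_e),\qquad e=ij\in E .
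\]
In particular, for $\alpha=1/\sqrt2$,
\begin{equation}\label{eq:budget}
\sum_{e\in E}\E_e\le\sum_{i\in V}(n_i+n_0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a smooth function $f$ on $\TT$ let
\[
\mathsf Df(\theta):=\mathrm{p.v.}\int_{-\pi}^\pi\frac{f(\theta)-f(\phi)}{2\sin^2((\theta-\phi)/2)}\,\frac{d\phi}{2\pi}.
\]
The symmetric truncations converge uniformly in $\theta$. By Fej\'er's integral, $\mathsf D\ee^{\ii k\theta}=|k|\ee^{\ii k\theta}$. Expanding the logarithm in a Fourier series gives, for $|z|<1$,
\[
\mathsf D\log|1-\bar z\ee^{\ii\theta}|^2=1-\frac{1-|z|^2}{|\ee^{\ii\theta}-z|^2}\le1 .
\]
By the Fej\'er--Riesz theorem,
\begin{equation}\label{eq:onesided}
\mathsf D\log b\le N\qquad\text{whenever }0<b\in\PP_{1,N}.
\end{equation}

The matrix $K:=W+\psi Q=\psi\Phi^{-1}$ has lags $N_i:=n_i+n_0$, and $\gamma_e^2=|K_{ij}|^2/(K_{ii}K_{jj})$. The function $P_i:=N_i-\mathsf D\log K_{ii}$ is even, nonnegative and of mean $N_i$. Put $d\mu_i:=P_i\,d\theta/\pi$ on $[0,\pi]$.

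Fix $e=ij$ and $\eta>0$, and let $f:=\log(\gamma_e^2+\eta)$. The function $|K_{ij}|^2+\eta K_{ii}K_{jj}$ is positive and belongs to $\PP_{1,N_i+N_j}$. Hence \eqref{eq:onesided} gives $\mathsf Df\le P_i+P_j$.

We integrate this inequality over $\tilde A:=A_e\cup(-A_e)$ with respect to $d\theta/2\pi$. In each truncated double integral the contribution of $\tilde A\times\tilde A$ vanishes by antisymmetry. On $\tilde A\times\tilde A^c$ the integrand is nonnegative, so the truncation can be removed by monotone convergence. Keep only the pairs $\theta,\phi$ of equal sign, and use $2\sin^2(h/2)\le h^2/2$. This yields
\[
\frac1{\pi^2}\int_{A_e}\int_{[0,\pi]\setminus A_e}\frac{f(\theta)-f(\phi)}{(\theta-\phi)^2}\,d\phi\,d\theta\le\mu_i(A_e)+\mu_j(A_e).
\]
As $\eta\to0$, the numerator tends to
\[
2\log\frac{\gamma_e(\theta)}{\gamma_e(\phi)}\ge2\log\frac{\alpha}{\gamma_e(\phi)}=2\int_0^\infty\one_{B_e(t)}(\phi)\,dt .
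\]
Fatou's lemma and Tonelli's theorem prove the first claim.

If $\alpha=1/\sqrt2$, the sets $A_e$ with $e\ni i$ are disjoint, because $\delta_i>0$. Summing over the links gives \eqref{eq:budget}.
\end{IEEEproof}

The sets $A_e$ may have many components, and they vary with the update. The next estimate is independent of their shape.

\begin{lemma}\label{lem:grid}
Let $F$ be a finite set. For $e\in F$ let $A_e,B_e\subseteq[0,\pi]$ be disjoint measurable sets whose union contains $[0,\pi]\setminus X$, where $X$ is measurable. Put $M(\theta):=\{e\in F:\theta\in A_e\}$. Let $Z_0,\dots,Z_q\subseteq[0,\pi]$ have measure at least $\beta>0$, each lying to the left of the next, and suppose that $M(\theta)=M_l$ on $Z_l$. If $\Lambda:=\sum_{l=1}^q|M_{l-1}\triangle M_l|>0$, then
\[
\sum_{e\in F}\I(A_e,B_e)\ge\Lambda\Big(\log\frac1{|X|}-1-\frac{q+1}\beta\Big).
\]
\end{lemma}
\begin{IEEEproof}
The claim is trivial for $|X|\ge1$, and the case $|X|=0$ follows by enlarging $X$. So let $0<|X|<1$.

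For $0<h\le1$ and $u\in[0,h)$, call the grid $(u+h\ZZ)\cap[0,\pi]$ \emph{good} if it avoids $X$ and meets every $Z_l$. Let $g(h)$ be the fraction of offsets $u$ for which it is good. Along a good grid, the triangle inequality shows that the sum of $|M(\theta)\triangle M(\theta+h)|$ over consecutive points is at least $\Lambda$. For each $e$ in such a symmetric difference, one of the two points is in $A_e$ and the other is in $B_e$. Writing the double integrals in terms of $h=|\theta-\phi|$, we obtain
\begin{equation}\label{eq:good}
\sum_{e\in F}\I(A_e,B_e)\ge\int_0^1\frac{\Lambda\,h\,g(h)}{h^2}\,dh\ge\Lambda\int_{|X|}^1g(h)\,\frac{dh}h .
\end{equation}

The fraction of grids that meet $X$ is at most $|X|/h$. Its integral against $dh/h$ over $[|X|,1]$ is at most one.

Now let $Z$ be one of the sets $Z_l$, and let $p(h)$ be the fraction of grids that miss it. Put $\hat Z(\omega):=\int_Z\ee^{-\ii\omega\theta}d\theta$. The $h$-periodic function $u\mapsto\sum_k\one_Z(u+kh)$ has Fourier coefficients $\hat Z(2\pi k/h)/h$ and mean $|Z|/h$. Chebyshev's inequality and Parseval's identity give
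\[
p(h)\le|Z|^{-2}\sum_{k\ne0}|\hat Z(2\pi k/h)|^2 .
\]
At most $|\omega|/2\pi$ integers $k\ge1$ satisfy $2\pi k\le|\omega|$. By Plancherel's identity,
\[
\int_0^1p(h)\frac{dh}h\le\frac1{|Z|^2}\sum_{k\ge1}\int_{|\omega|\ge2\pi k}|\hat Z(\omega)|^2\frac{d\omega}{|\omega|}
\le\frac1{2\pi|Z|^2}\int_\RR|\hat Z(\omega)|^2d\omega=\frac1{|Z|}\le\frac1\beta .
\]
Subtracting these $q+2$ losses from $\int_{|X|}^1dh/h$ in \eqref{eq:good} proves the lemma.
\end{IEEEproof}

We can now bring in the switching number.

\begin{lemma}\label{lem:lower}
Let $\alpha=1/\sqrt2$, and let $F\ne\emptyset$ be a set of links whose ends are all saturated. There are $C,\eps_0>0$, depending only on the graph formed by $F$ and on $x|_F$, with the following property. If $\eps\le\eps_0$ and an $\eps$-accurate update is given, then $\ell_F(x)<\infty$ and
\[
\sum_{e\in F}\E_e\ge\frac{\ell_F(x)}{\pi^2}\,(T^2-CT).
\]
\end{lemma}
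\begin{IEEEproof}
Let $v$ be the number of nodes covered by $F$, and let $\delta$ be the sum of their slacks. By \eqref{eq:slack}, $\int\delta\le v\eps$. For $e\in F$, inequality \eqref{eq:binary} gives
\begin{equation}\label{eq:round}
\gamma_e\le2\delta\quad\text{on }[0,\pi]\setminus A_e,\qquad 1-\gamma_e^2\le2\delta\quad\text{on }A_e .
\end{equation}
Together with \eqref{eq:slack}, this shows that $|A_e|/\pi$ is within $(2v+1)\eps$ of $x_e$.

\emph{Step 1: extraction of a schedule.} The set $M(\theta):=\{e\in F:\theta\in A_e\}$ is a matching. For a matching $M\subseteq F$ put $Y_M:=\{\theta\in[0,\pi]:M(\theta)=M\}$ and $w_M:=|Y_M|/\pi$. We have just shown that
\[
\Big\|x|_F-\sum_Mw_M\one_M\Big\|_\infty\le(2v+1)\eps .
\]
Consider the nonempty families of matchings in $F$ whose indicators have a convex hull not containing $x|_F$. There are finitely many, and $\{\emptyset\}$ is one of them. Let $\rho\in(0,1]$ be the least sup-norm distance from $x|_F$ to one of these hulls. Put
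\[
\beta_0:=\rho\,2^{-|F|-1},\qquad \mathcal H:=\{M:w_M\ge\beta_0\}.
\]
The matchings outside $\mathcal H$ have total weight at most $\rho/2$. Hence $x|_F$ is within $(2v+1)\eps+\rho/2$ of the hull of $\mathcal H$. For small $\eps$ this is less than $\rho$, so $x|_F$ belongs to that hull. Every ordering of $\mathcal H$ is therefore a schedule. In particular $\ell_F(x)<\infty$. Also $\ell_F(x)\ge1$, because $0<x_e<1$.

\emph{Step 2: ordering.} Let $|\mathcal H|=q+1$ and $\beta:=\beta_0/(q+1)$. We use the familiar moving-knife procedure. Move a point rightwards from $0$ until it has swept measure $\beta$ of one of the sets $Y_M$, $M\in\mathcal H$. Call that matching $M_0$ and the swept part of its set $Z_0$. Continue from the same point with the remaining matchings. Each round removes at most $\beta$ from each remaining set, so all $q+1$ rounds can be completed. We obtain a schedule $M_0,\dots,M_q$ and sets $Z_0,\dots,Z_q$ as in Lemma~\ref{lem:grid}.

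\emph{Step 3: integration over the levels.} Let $X(t):=\{\theta\in[0,\pi]:3\delta>\ee^{-t}\}$. By \eqref{eq:round} and $2/3<\alpha$, every point outside $X(t)$ lies in $A_e\cup B_e(t)$ for all $e\in F$. Lemma~\ref{lem:grid} applies with $\Lambda\ge\ell_F(x)$. Since its left side is nonnegative,
\begin{equation}\label{eq:level}
\sum_{e\in F}\I(A_e,B_e(t))\ge\ell_F(x)\Big(\log\frac1{|X(t)|}-C\Big).
\end{equation}
Moreover,
\[
\int_0^\infty|X(t)|\ee^{-t}dt\le3\int_0^\pi\delta\,d\theta\le10v\eps .
\]
Jensen's inequality on $[0,T]$ gives
\begin{align*}
\int_0^T\log\frac1{|X(t)|}\,dt&=\int_0^T\log\frac1{|X(t)|\ee^{-t}}\,dt-\frac{T^2}2\\
&\ge T\log\frac{T}{10v\eps}-\frac{T^2}2\ \ge\ \frac{T^2}2-T\log(10v).
\end{align*}
The last step uses $T\ge\log(1/\eps)$, which implies $\log(T/\eps)\ge T$. Integrating \eqref{eq:level} over $[0,T]$ and multiplying by $2/\pi^2$ completes the proof.
\end{IEEEproof}

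A single saturated node already forces the order to grow.

\begin{lemma}\label{lem:log}
If $x$ has a saturated node, then $n(x,\eps)\ge c\log(1/\eps)$ for small $\eps$.
\end{lemma}
\begin{IEEEproof}
Let $i$ be saturated. Since $\G$ is connected and not a star, there are distinct links $ij$ and $jk$. Choose $\alpha^2:=\min_ex_e/4$, and take an $\eps$-accurate update of order $n$, with $\eps\le1/2$. Both links have score at least $2\alpha^2$, so $|A_{ij}|,|A_{jk}|\ge\pi\alpha^2$.

By \eqref{eq:exclusive} and \eqref{eq:slack}, $\int_{A_{ij}}\gamma_{jk}^2\,d\theta\le\pi\eps/\alpha^2$. Markov's inequality shows that $\gamma_{jk}^2\le2\eps/\alpha^4$ on a subset of $A_{ij}$ of measure at least $\pi\alpha^2/2$. Hence, for $0\le t\le\frac12\log(\alpha^6/(2\eps))$,
\[
\I(A_{jk},B_{jk}(t))\ge|A_{jk}|\,|B_{jk}(t)|/\pi^2\ge\alpha^4/2 .
\]
The claim follows from $\E_{jk}\le2(n+n_0)$, which holds by Lemma~\ref{lem:poles}.
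\end{IEEEproof}

\section{Optimal Updates and Solution of the Problem}\label{sec:upper}
The prior can be ignored in the constructions. Indeed, let $R>0$ be a pseudo-polynomial supported on $\G$. Then $Q=\lambda R$ is an update with the same lags for every $\lambda>0$. As $\lambda\to\infty$, its scores converge to those of the inverse spectrum $R$. So it suffices to find $R$ with scores strictly greater than $(1-\eps)x_e$.

We first turn a schedule into an update in which each node pays only for its own switches.

\begin{lemma}\label{lem:upper}
Let $M_0,\dots,M_q$ be a schedule for $x$ with positive weights $w_l$. Let $S_i$ be the set of steps $l$ at which $i$ is an end of a link in $M_{l-1}\triangle M_l$. There are $C,\eps_0>0$, depending only on the weights, such that for $\eps\le\eps_0$ some $\eps$-accurate update has lags
\[
n_i\le|S_i|\,(T+C)^2/\pi^2 .
\]
\end{lemma}
\begin{IEEEproof}
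For $l=1,\dots,q$ put
\[
\theta_l:=\pi(w_0+\dots+w_{l-1})\in(0,\pi),\qquad u_l:=(\cos\theta_l-\cos\theta)/2 .
\]
On $[0,\pi]$, the function $u_l$ has the sign of $\theta-\theta_l$, and $c|\theta-\theta_l|\le|u_l|\le1$. With $a_1,\dots,a_k$ from \eqref{eq:ganelius}, define
\[
U(u):=\prod_{j=1}^k(u+a_j)^2,\qquad p_l:=U(u_l)+U(-u_l),\qquad\sigma_l:=U(u_l)/p_l .
\]
Then $0<p_l\in\PP_{1,2k}$ and $0\le\sigma_l\le1$. With $\eta:=\ee^{-\pi\sqrt{2k}}$, estimate \eqref{eq:ganelius} gives
\begin{equation}\label{eq:step}
|\sigma_l(\theta)-\one_{\{\theta>\theta_l\}}|\le\min\{1,\ C\eta/|\theta-\theta_l|\},\qquad\theta\in[0,\pi].
\end{equation}

Let $J_l$ be the adjacency matrix of $M_l$, so that $\|J_l\|\le1$. Put
\[
H:=I+J_0+\sum_{l=1}^q\sigma_l\,(J_l-J_{l-1}).
\]
Given $\theta\in[0,\pi]$, let $\theta_l$ be a nearest breakpoint. Replace every $\sigma_{l'}$ with $l'\ne l$ by the corresponding step function. By \eqref{eq:step}, this changes $H$ by at most $C_1\eta$ in norm, where $C_1>0$ depends only on the weights. The result is $I+(1-\sigma_l)J_{l-1}+\sigma_lJ_l\ge0$. Since $H$ is even, $H+2C_1\eta I>0$ on $\TT$.

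Write $p_l=|\varphi_l(\ee^{\ii\theta})|^2$, with $\varphi_l$ real of degree at most $2k$, and set
\[
D:=\diag\Big(\prod_{l\in S_i}\varphi_l\Big)_{i\in V},\qquad R:=D^*(H+2C_1\eta I)D>0 .
\]
The entry $H_{ij}$ involves only functions $\sigma_l$ with $l\in S_i\cap S_j$. Thus, for $i\ne j$,
\[
R_{ij}=\Big(\prod_{l\in S_i\setminus S_j}\overline{\varphi_l}\Big)\Big(H_{ij}\prod_{l\in S_i\cap S_j}p_l\Big)\Big(\prod_{l\in S_j\setminus S_i}\varphi_l\Big),
\]
and the middle factor belongs to $\PP_{1,2k|S_i\cap S_j|}$. Also $R_{ii}=(1+2C_1\eta)\prod_{l\in S_i}p_l$. Hence $R$ is a pseudo-polynomial supported on $\G$, with lags $n_i=2k|S_i|$.

Its partial coherences have modulus $|H_e|/(1+2C_1\eta)$. If all the $\sigma_l$ were step functions, $H_e$ would be an indicator of mean $x_e$. Integrating \eqref{eq:step} therefore gives
\[
s_e\ge x_e-C\eta\log(1/\eta).
\]
Take the least $k$ with $\pi\sqrt{2k}\ge T+C_2$. Then $\eta\le\ee^{-C_2}\eps/\log(1/\eps)$, so $\eta\log(1/\eta)\le2\ee^{-C_2}\eps$ for small $\eps$. Since $x_e\ge\min_lw_l$, a large enough $C_2$ ensures $s_e>(1-\eps)x_e$. Finally, $2k\le(T+C_2)^2/\pi^2+2$.
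\end{IEEEproof}

If no two saturated nodes are adjacent, the unsaturated nodes can stay idle between partners, and sharp transitions are not needed.

\begin{lemma}\label{lem:guard}
Let $\G$ be bipartite, and suppose that no two saturated nodes are adjacent. Then $n(x,\eps)=O(\log(1/\eps))$.
\end{lemma}
\begin{IEEEproof}
Let $V_s$ be the set of saturated nodes, and let $\mathcal F$ be the family of matchings that cover $V_s$. For $M\in\mathcal F$ and small $\lambda>0$, the vector $(x-\lambda\one_M)/(1-\lambda)$ is a profile that saturates $V_s$. By Birkhoff's theorem it is a convex combination of members of $\mathcal F$. Averaging over $M$, we write $x$ as a combination of \emph{all} members of $\mathcal F$ with positive weights.

\emph{Step 1: a schedule with idle bands.} A \emph{move} within $\mathcal F$ either adds or deletes one link between unsaturated nodes, or transfers one saturated node to a currently uncovered neighbor. We claim that moves connect $\mathcal F$.

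After deleting the links between unsaturated nodes, a member of $\mathcal F$ is an injection $a$ on $V_s$ with $a(i)\in\N(i)$. It suffices to increase the number of nodes at which $a$ agrees with another such injection $b$. If some $b(i)$ is uncovered, move $i$ there. Otherwise there is a cycle $i_1,\dots,i_r$ of disagreeing nodes with $b(i_h)=a(i_{h+1})$, indices modulo $r$.

Draw an arc $i\to i'$ on $V_s$ when $a(i')\in\N(i)$. Let $S$ be the set of nodes reachable from the cycle, including the cycle itself. All neighbors of $S$ are unsaturated, so
\[
|S|=\sum_{i\in S}x(i)\le\sum_{j\in\N(S)}x(j)<|\N(S)| .
\]
Every covered node of $\N(S)$ lies in $a(S)$. Hence some node of $S$ has an uncovered neighbor. Take a shortest path $v_0\to\dots\to v_p$ from the cycle to such a node. Only $v_0$ is on the cycle, and we may assume $v_0=i_1$.

Move $v_p$ to its uncovered neighbor, and then move $v_{h-1}$ to $a(v_h)$ for $h=p,\dots,1$. This uncovers $a(i_1)=b(i_r)$. Next move $i_r,i_{r-1},\dots,i_1$ to their positions under $b$. Finally return $v_1,\dots,v_p$, in this order, to their positions under $a$. The number of agreements has increased, which proves the claim.

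There is thus a walk of moves $M_0,\dots,M_q$ that visits all of $\mathcal F$. Splitting the weights of repeated matchings makes it a schedule with positive weights $w_l$. In this schedule, no unsaturated node passes directly from one link to another.

\emph{Step 2: smoothing.} Divide $[0,\pi]$ into consecutive bands of lengths $\pi w_l$. Let $\chi_e$ be the even indicator of the bands with $e\in M_l$. If two distinct links share an unsaturated node, the supports of their indicators are at distance at least $2\tau:=\pi\min_lw_l$ on the circle.

Let $r_e$ be the convolution of $\chi_e$ with the kernel $c_n\cos^{2n}(\theta/2)$ of mean one. Here $c_n=4^n/\binom{2n}n\le2n+1$. Then
\[
0\le r_e\in\PP_{1,n},\qquad\int r_e=x_e,\qquad\sum_{e\ni i}r_e\le1 .
\]
At distance at least $\tau$ from the support of $\chi_e$ we have $r_e\le\eta^2$, where $\eta:=\sqrt{2n+1}\cos^n(\tau/2)$.

Write $r_e=|\varphi_e|^2$ by the Fej\'er--Riesz theorem. Let $H\in\PP_{m,n}$ be supported on $\G$, with unit diagonal and $H_{ij}=\varphi_e$ for $e=ij$, $i<j$. At any frequency, at most one link with $r_e>\eta^2$ meets a given unsaturated node. Every link has an unsaturated end, so these links form disjoint stars. The matrix obtained from $H$ by keeping only these links and the diagonal is positive semidefinite, because $\sum_{e\ni i}r_e\le1$ at each center. The remaining entries have modulus at most $\eta$. Thus $R:=H+2m\eta I>0$.

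The scores of $R$ are $x_e/(1+2m\eta)^2$, and $\eta$ decreases exponentially with $n$.
\end{IEEEproof}

The bounds of the two sections match. This solves Problem~\ref{pb:main} for the number of delays when all nodes are saturated.

\begin{theorem}\label{thm:main}
Let $x$ be a profile that saturates every node of $\G$. If $\ell(x)<\infty$ then, for every rational prior,
\[
\nu(x,\eps)=\frac{\ell(x)}{\pi^2}\Big(\log\frac1\eps+\log\log\frac1\eps+O(1)\Big)^2\qquad(\eps\to0).
\]
If $\ell(x)=\infty$, there is no $\eps$-accurate update for small $\eps$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:lower} with $F=E$ gives the last statement and, together with \eqref{eq:budget}, the lower bound. For the upper bound apply Lemma~\ref{lem:upper} to an optimal schedule with positive weights. Its matchings are perfect, so $\sum_i|S_i|=\ell(x)$.
\end{IEEEproof}

We now return to the threshold. Recall that $\G$ is $d$-edge-colorable if $E$ is a union of $d$ matchings. Every $d$-regular bipartite graph has this property.

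\begin{theorem}\label{thm:regular}
Let $\G$ be $d$-regular, $d\ge2$. If $\G$ is $d$-edge-colorable, then
\[
c\,\sqrt n\,\ee^{-\pi\sqrt{n/(d-1)}}\ \le\ \frac1d-t_n\ \le\ C\,\sqrt n\,\ee^{-\pi\sqrt{n/(d-1)}},\qquad n\ge1,
\]
where $c,C>0$ depend only on $d$ and $n_0$. Otherwise there is $c>0$, depending on $\G$ and $n_0$, such that
\[
\frac1d-t_n\ge c\,\ee^{-\pi\sqrt{n/(d-1+1/m)}},\qquad n\ge1 .
\]
\end{theorem}
\begin{IEEEproof}
Let $x_e=1/d$ for all $e$, and put $\eps_n:=1-d\,t_n\in[0,1]$. This sequence is nonincreasing.

Take an $\eps$-accurate update of order $n$, and let $F$ consist of the $d$ links at one node. A schedule for $x|_F$ contains each of the $d$ one-link matchings, so $\ell_F(x)=2(d-1)$. Sum Lemma~\ref{lem:lower} over the $m$ nodes. Each link is counted twice, and \eqref{eq:budget} gives
\[
n+n_0\ge(d-1)(T^2-CT)/\pi^2,
\]
with $C$ and $\eps_0$ depending only on $d$.

Suppose that $\G$ is $d$-edge-colorable. The color classes form a schedule with weights $1/d$ and with $|S_i|=d-1$ for all $i$. By Lemma~\ref{lem:upper} and the preceding bound,
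\[
\Big|\pi\sqrt{n(x,\eps)/(d-1)}-T(\eps)\Big|\le C\qquad(\eps\le\eps_0),
\]
where $C,\eps_0$ depend only on $d,n_0$. For large $n$ define $\eps_\pm$ by
\[
T(\eps_\pm)=\pi\sqrt{n/(d-1)}\mp(C+1).
\]
Then $n(x,\eps_+)<n<n(x,\eps_-)$, and hence $\eps_-\le\eps_n\le\eps_+$. Now use $\eps=\ee^{-T}\log(1/\eps)$ and $T/2\le\log(1/\eps)\le T$. This proves the two-sided bound for large $n$, and monotonicity extends it to all $n\ge1$.

For the second statement, consider a schedule for $x$ with positive weights, laid out on consecutive subintervals of $[0,1]$. Each node uses all its $d$ links, so it changes partner at least $d-1$ times. Thus the schedule has at least $m(d-1)$ switches. If equality holds, each link is used on a single interval, of length $1/d$. At each node these intervals tile $[0,1]$, so they are the intervals $[(h-1)/d,h/d]$. The index $h$ is then a proper edge coloring with $d$ colors.

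If there is no such coloring, we conclude that $\ell(x)\ge m(d-1)+1$. Theorem~\ref{thm:main} gives $n(x,\eps)\ge(d-1+1/m)(T-C)^2/\pi^2$ for small $\eps$. The same inversion completes the proof.
\end{IEEEproof}

Finally, on bipartite networks we obtain the growth of the order for every profile.

\begin{theorem}\label{thm:tri}
Let $\G$ be bipartite and let $x$ be a profile. For every rational prior, as $\eps\to0$:
\begin{enumerate}
\item if no node is saturated, $n(x,\eps)$ is bounded;
\item if some nodes are saturated but no two of them are adjacent, $n(x,\eps)\asymp\log(1/\eps)$;
\item if two saturated nodes are adjacent, $n(x,\eps)\asymp\log^2(1/\eps)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Every profile has a schedule, by Birkhoff's theorem. In the first case, $x/(1-\eps_1)$ is a profile for some $\eps_1>0$. Lemma~\ref{lem:upper}, applied to this profile, provides one update with $s_e\ge x_e$ for all $e$.

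The second case follows from Lemmas~\ref{lem:log} and~\ref{lem:guard}.

In the third case the upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $F$ consist of one link with saturated ends. Then $\ell_F(x)=1$, and Lemma~\ref{lem:lower} and \eqref{eq:budget} apply.
\end{IEEEproof}

\section{Worked Examples}\label{sec:examples}
The statements of this section are consequences of the theorems and involve no simulation.

\subsubsection*{Cycles}
On every even cycle of length at least six, $1/2-t_n\asymp\sqrt n\,\ee^{-\pi\sqrt n}$, with constants independent of the length. On the four-cycle, Example~\ref{ex:cycles} gives $t_0=1/2$. The girth assumption therefore cannot be lowered to four.

\subsubsection*{Cubic networks}
The dodecahedron has girth five and is $3$-edge-colorable. To bring all its scores to $(1-\eps)/3$ one needs asymptotically $2\pi^{-2}\log^2(1/\eps)$ delays per node.

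The Petersen graph also has degree three and girth five. It has exactly six perfect matchings, each link lies in two of them, and any two share exactly one link. The weights of a schedule for $x_e=1/3$ must then satisfy $w_M+w_{M'}=1/3$ for every pair, so all six equal $1/6$. Each change of matching costs $8$, and $\ell(x)=40$. The limiting threshold is again $1/3$, but the average number of delays per node is now asymptotically $4\pi^{-2}\log^2(1/\eps)$.

Deciding $3$-edge-colorability is NP-hard for cubic graphs of girth at least five \cite{kaminski}. By Theorem~\ref{thm:regular}, so is deciding whether a cubic network has the rate $\sqrt n\,\ee^{-\pi\sqrt{n/2}}$.

\subsubsection*{Trees}
Let $\G$ be a tree of maximum degree $d$, other than a star. Apply Theorem~\ref{thm:tri} to $x_e=1/d$, for which the saturated nodes are those of degree $d$. If two of them are adjacent, then $-\log(1/d-t_n)\asymp\sqrt n$. Otherwise $-\log(1/d-t_n)\asymp n$. On a star, static models already give $t_0=1/d$.

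\section{Conclusions}\label{sec:conc}
The order of the update limits the threshold at which a network can be reported in full. On networks of girth at least five, with all nodes saturated, the cost of approaching the limit is the product of a universal analytic factor and a switching number. A fixed rational prior does not change the first two terms of this cost.

Three questions remain open. Theorem~\ref{thm:main} concerns the total number of delays. It yields the sharp constant for a common order when an optimal schedule switches all nodes equally often, and only bounds otherwise. Theorem~\ref{thm:tri} gives the growth for partly saturated profiles, but not the constants. Finally, on networks with short cycles the links can be active simultaneously, as in Example~\ref{ex:cycles}, and a different invariant is needed.

\end{document}
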